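\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[Improved estimation for a family of covariance matrices]
{Improved mean estimation for a family of covariance matrices:
how many destroy the Stein effect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of an unrestricted mean vector in dimension $d\ge3$
from one observation $X$ whose covariance matrix is only known to belong to a
given family. We ask how many candidate matrices are needed to make $X$
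admissible under quadratic risk. The answer is $2d-O(\log d)$, and exactly
$2d-1$ when $d=2^k+1$. In dimension three the Stein effect survives any four
candidates, and five can destroy it. The lower bound comes from a new
estimator, which dominates $X$ as soon as one pair of linear combinations of
the observations is known to be uncorrelated, however far apart the bounds on
the eigenvalues are. For noise produced by independent sources of unknown
power, the Stein effect holds for every range of powers if and only if the
directions of the sources do not allow phase retrieval. The noise need not be
Gaussian.

\bigskip
\noindent Keywords: Dependent observations, unknown covariance matrix,
improved estimation, admissibility, quadratic risk, phase retrieval

\bigskip
\noindent AMS Subject Classification: 62C15, 62F10, 62H12
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we observe a single random vector
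\begin{equation}\label{model}
  X=\theta+\xi\,,\qquad \theta\in\R^d\,,
\end{equation}
where the law $P$ of the noise $\xi$ is an unknown member of a known family
$\cP$. Throughout, every $P\in\cP$ has a density, zero mean and a positive
definite covariance matrix $V=V(P)$. The main case is $P=\mathcal N_d(0,V)$
with $V$ in a given set of matrices.

An estimator $\delta=\delta(X)$ of $\theta$ is judged by its risk
\begin{equation}\label{risk}
  \cR(\theta,P,\delta)=\E_P\norm{\delta(\theta+\xi)-\theta}^2\,,
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm (the Frobenius norm for matrices).
The usual estimator $\delta^0=X$ has risk $\tr V$. An estimator
\emph{dominates} $\delta^0$ if its risk is at most $\tr V(P)$ for all
$(\theta,P)\in\R^d\times\cP$ and is smaller for some pair. If there is no such
estimator, $\delta^0$ is \emph{admissible}.

For Gaussian noise with known $V$, the estimator $\delta^0$ is admissible
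exactly when $d\le2$ \cite{Stein,JS,Berger}. Brown \cite{Brown66} extended
this to general location families. When $V$ is unknown, improved estimators
are usually built from an independent Wishart estimate of $V$
\cite{BBBCG,Gleser,CW}, which is not available in \eqref{model}. One can still
use Bock's condition \cite{Bock}: for Gaussian noise, $X-cX/\norm X^2$
dominates $\delta^0$ if
\begin{equation}\label{bock}
  0<c<2\inf_{V}\bigl(\tr V-2\lambda_{\max}(V)\bigr)\,.
\end{equation}
This restricts the spread of the eigenvalues. A related problem, in which the
noise is known and the loss varies over a class, was studied by Brown
\cite{Brown75} and Shinozaki \cite{Shinozaki}.

A different way of handling dependence is taken by Kologrivova and Pchelintsev
\cite{KP}. They extend the estimator
\begin{equation}\label{fixed}
  X-\frac{c}{\norm X}\,X
\end{equation}
of \cite{Pch} to Hudson's exponential family \cite{Hudson}, and they apply it
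to a normal vector with unknown covariance matrix. For $d\ge2$ and a suitable
$c$, it improves on $\delta^0$ for all $V$ with eigenvalues in any fixed
interval $[\lambda_*,\lambda^*]\subset(0,\infty)$, provided that $\theta$ lies
in a known bounded set \cite[Theorem 2.1]{Pch}. (The lower bound $\lambda_*$
is not stated in \cite[Corollary 3.3]{KP}, but it is needed, since the risk of
\eqref{fixed} tends to $c^2$ as $V\to0$.) So for a bounded mean nothing has to
be known about the structure of the dependence. For an unrestricted mean
\eqref{fixed} fails, because its excess risk tends to $c^2$ as
$\norm\theta\to\infty$.

Our goal is to find out what knowledge of the dependence can replace the
boundedness of $\theta$, when all estimators are allowed and the ratio
$\lambda^*/\lambda_*$ remains arbitrary. The simplest form of the question is
the following.

\smallskip
\emph{What is the least number $N(d)$ of covariance matrices for which
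$\delta^0$ can be admissible in the Gaussian model \eqref{model}?}
\smallskip

The classical results say that $N(1)=N(2)=1$ and $N(d)\ge2$ for $d\ge3$. We do
not know of any earlier study of this number. We show that it is close to
$2d$, and that it is governed by an algebraic property of the family. Call
nonzero vectors $u,w\in\R^d$ an \emph{uncorrelated pair} for a set of
symmetric matrices if $u^\top Vw=0$ for every $V$ in the set. Let
$\mathfrak m(d)$ be the least number of symmetric $d\times d$ matrices that
have no uncorrelated pair. The study of this quantity goes back to H.~Hopf
\cite{Hopf}, who connected it with embeddings of real projective spaces. We use
the following facts from Wang and Xu \cite[Theorem 2.1 and Sect.~5]{WX}:
\begin{equation}\label{wx}
\begin{gathered}
  \mathfrak m(d)\ge 2d-O(\log d)\,,\\
  \mathfrak m(d)=2d-i\quad\text{for } d=2^k+i,\ \ k\ge1,\ \ i\in\{1,2\}\,.
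\end{gathered}
\end{equation}
Matrices $a_ja_j^\top$ of rank one have no uncorrelated pair exactly when the
vectors $a_j$ do not lie in a union of two hyperplanes through the origin.
This is the complement property of Balan, Casazza and Edidin \cite{BCE}. It
holds if and only if the $a_j$ allow phase retrieval, that is, the numbers
$|a_j^\top x|$ determine every $x\in\R^d$ up to sign.

Several classical devices enter the proofs. The expansion of the risk for a
slowly varying correction comes from \cite{Stein,Brown66}, and averaging the
risk over wide priors comes from Blyth \cite{Blyth}. We also use a logarithmic
cut-off and the exponential barrier of E.~Hopf's maximum principle. The new
steps are Lemmas \ref{field} and \ref{aver}.

Sect.~2 contains the dominance result (Theorem \ref{Th1}), the admissibility
result (Theorem \ref{Th2}) and the bounds for $N(d)$ (Theorem \ref{Th3}). In
Sect.~3 we derive necessary and sufficient conditions for independent sources,
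for a class of linear covariance structures, and for all linear structures in
dimension three.

\section{Main results}

From now on $d\ge3$. For a vector field $h$ with Jacobian matrix $Dh$ and a
symmetric matrix $V$ we write
$$
  \cL_Vh=\tr(V\,Dh)=\sum_{i,j}V_{ij}\,\partial_jh_i\,.
$$
The improved estimator is constructed under two conditions.

\smallskip
\noindent$\mathbf C_1$: {\it $\inf_{P\in\cP}\lambda_{\min}(V(P))>0$ and
$\sup_{P\in\cP}\E_P\norm\xi^3<\infty$.}

\noindent$\mathbf C_2$: {\it the matrices $V(P)$, $P\in\cP$, have an
uncorrelated pair $u,w$.}
\smallskip

For Gaussian noise $\mathbf C_1$ only says that the eigenvalues lie in some
interval $[\lambda_*,\lambda^*]\subset(0,\infty)$. Condition $\mathbf C_2$ is
a single linear equation for the entries of $V$.

\begin{thm}\label{Th1}
Let $\mathbf C_1$ and $\mathbf C_2$ hold. Then there are an estimator
$\delta^*$, given by \eqref{est} below, and a constant $c_*>0$ such that
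$$
  \cR(\theta,P,\delta^*)\le\cR(\theta,P,\delta^0)-\frac{c_*}{1+\norm\theta^2}
  \qquad\text{for all }\theta\in\R^d,\ P\in\cP\,.
$$
\end{thm}

The estimator uses the following substitute for the James--Stein field
$p/\norm p^2$.

\begin{lem}\label{field}
For every $\kappa\ge1$ there are $\gamma>0$ and a field
$h:\R^3\setminus\{0\}\to\R^3$, positively homogeneous of degree $-1$ and with
locally Lipschitz derivative, such that
$$
  \cL_Wh(p)\ge\gamma\norm p^{-2}\,,\qquad p\ne0\,,
$$
for every symmetric $3\times3$ matrix $W$ with eigenvalues in $[1,\kappa]$ and
$W_{13}=0$.
\end{lem}

\begin{proof}
All fields below are homogeneous of degree $-1$, so it is enough to estimate
$\cL_W$ on the unit sphere. Write $p=(x,y,z)$, $t=z/\norm p$ and
$\alpha=1/(4\kappa)$. For a scalar function $F$, the condition $W_{13}=0$
gives
\begin{equation}\label{split}
  \cL_W(Fe_1)=W_{11}\partial_xF+W_{12}\partial_yF\,,\qquad
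  \cL_W(Fe_3)=W_{23}\partial_yF+W_{33}\partial_zF\,.
\end{equation}
Also $W_{ii}\ge1$ and $\norm{We_i}\le\kappa$. On the unit sphere
$\nabla t=e_3-tp$ and $\norm{\nabla t}\le1$, so
\begin{equation}\label{dt}
  \tfrac12\le (We_3)^\top\nabla t\le\kappa\qquad\text{if }|t|\le\alpha\,.
\end{equation}

Let $\varepsilon\in(0,\alpha)$, to be fixed at the end. Take a smooth function
$q\ge0$ with compact support in $(0,\varepsilon)$ such that
$$
  \int q(s)\,ds=1\,,\qquad \int|(sq(s))'|\,ds\le\varepsilon\,.
$$
For example, let $\chi$ be a smooth probability density supported in $[-2,-1]$
and put $q(s)=\chi(T^{-1}\ln s)/(Ts)$ for $s>0$, with $T$ large. The second
integral is then $T^{-1}\int|\chi'|$. Define
$$
  Q(t)=\int_{-\infty}^tq(s)\,ds\,,\qquad
  J(t)=\int_{-\infty}^t|(sq(s))'|\,ds\,.
$$

\emph{Step 1: a gain on a thin strip.} Let $\omega:\R\to[-1,1]$ be smooth and
nondecreasing, with $\omega(s)=s$ for $|s|\le\alpha$ and $\omega'(s)=0$ for
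$|s|\ge2\alpha$. The function $\omega(x/|y|)$ extends smoothly to all
$(x,y)\ne0$, and $q(t)$ vanishes near the poles. Hence the fields
$$
  h_1=\omega\Bigl(\frac x{|y|}\Bigr)\frac{q(t)}{\norm p}\,e_1\,,\qquad
  h_2=\frac{2\kappa J(t)}{\norm p}\,e_3
$$
are smooth outside the origin. On the unit sphere, for $y\ne0$,
$$
  (W_{11}\partial_x+W_{12}\partial_y)\,\omega\Bigl(\frac x{|y|}\Bigr)
  =\frac{\omega'(x/|y|)}{|y|}\Bigl(W_{11}-W_{12}\frac xy\Bigr)
  \ge\tfrac12\mathbf 1_{\{|x|\le\alpha|y|\}}\,,
$$
and the left side vanishes where $y=0\ne x$. The gradient of $q(t)/\norm p$ in
the variables $(x,y)$ is $-(tq(t))'\,(x,y)/\norm p^3$. By \eqref{split}, the
large derivative in $z$ does not enter $\cL_Wh_1$. Therefore
$$
  \cL_Wh_1\ge\tfrac12q(t)\mathbf 1_{\{|x|\le\alpha|y|\}}-\kappa J'(t)\,.
$$
From \eqref{dt} and $0\le J\le\varepsilon$ we get
$\cL_Wh_2\ge\kappa J'(t)-2\kappa^2\varepsilon$. Thus
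\begin{equation}\label{step1}
  \cL_W(h_1+h_2)\ge\tfrac12q(t)\mathbf 1_{\{|x|\le\alpha|y|\}}
  -2\kappa^2\varepsilon\,.
\end{equation}

\emph{Step 2: moving the gain to a set that does not depend on $\varepsilon$.}
For $y>0$ and $z>0$ put
$$
  f=\Bigl(\alpha^2-\frac{x^2}{y^2}-\frac zy\Bigr)_+\,,\qquad
  h_3=-Q(t)\,\frac{f^2}{y}\,e_3\,,
$$
and put $f=0$, $h_3=0$ elsewhere. Where $f>0$ we have $|x|\le\alpha y$ and
$z\le\alpha^2y$, and $Q$ vanishes near $0$. So $h_3$ has a locally Lipschitz
derivative outside the origin.

Where $f>0$ we also have $f\le\alpha^2$, $0\le y\,\partial_yf\le2\alpha^2$ and
$y\,\partial_zf=-1$. Hence
\begin{align*}
  y^2(W_{23}\partial_y+W_{33}\partial_z)\frac{f^2}y
  &=f\bigl(W_{23}(2y\,\partial_yf-f)-2W_{33}\bigr)\\
  &\le f\,(4\kappa\alpha^2-2)\le-f\,.
\end{align*}
At such points of the unit sphere $1/2\le y\le1$, so
$\kappa f^2/y\le2\kappa\alpha^4\le1/2$. Together with \eqref{split} and
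\eqref{dt} this gives
$\cL_Wh_3\ge Q(t)f-\frac12q(t)\mathbf 1_{\{|x|\le\alpha|y|\}}$. Adding
\eqref{step1}, we obtain
\begin{equation}\label{step2}
  \cL_W(h_1+h_2+h_3)\ge Q(t)f-2\kappa^2\varepsilon\,.
\end{equation}

\emph{Step 3: spreading the gain over the sphere.} Fix a unit vector $p_0$
with $f(p_0)>0$ and put $\tau=p_0^\top p/\norm p$. Choose $\tau_0\in(0,1)$ and
$f_0,z_0>0$ so that $f\ge f_0$ and $z\ge z_0$ on the spherical cap
$U=\{\norm p=1,\ \tau\ge\tau_0\}$. On the unit sphere
$\norm{\nabla\tau}^2=1-\tau^2$ and
$$
  D^2\tau=-\tau(I-pp^\top)-p\,\nabla\tau^\top-\nabla\tau\,p^\top\,.
$$
For $n>0$, the field $h_0=e^{n\tau}\nabla\tau$ therefore satisfies
\begin{align*}
  e^{-n\tau}\cL_Wh_0
  &\ge n\norm{\nabla\tau}^2-2\kappa\norm{\nabla\tau}
     -\tau\tr\bigl(W(I-pp^\top)\bigr)\\
  &\ge\frac n2(1-\tau^2)-\frac{2\kappa^2}n-\tau\tr\bigl(W(I-pp^\top)\bigr)\,.
\end{align*}
The trace lies in $[2,2\kappa]$. For large $n$ the right side is at least
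$1/2$ outside $U$: use the last term when $\tau\le-1/2$, and the first term
when $-1/2\le\tau\le\tau_0$. Fix such an $n$. Then there are $c_0,C_0>0$,
independent of $W$ and $\varepsilon$, with $\cL_Wh_0\ge c_0$ outside $U$ and
$\cL_Wh_0\ge-C_0$ on $U$.

Put $\nu=f_0/(2C_0)$ and $\gamma=\frac12\min(\nu c_0,f_0/2)$. Now fix
$\varepsilon<\min(\alpha,z_0)$ with $2\kappa^2\varepsilon\le\gamma$. Then
$Q(t)=1$ on $U$, and by \eqref{step2} the field $h=\nu h_0+h_1+h_2+h_3$
satisfies $\cL_Wh\ge\gamma$ on the whole unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th1}]
The vectors $u,w$ are linearly independent, because $V(P)$ is positive
definite. Let $B$ be a $3\times d$ matrix of rank $3$ whose first and third
rows are multiples of $u^\top$ and $w^\top$. By $\mathbf C_1$ we can scale $B$
so that all the matrices $W=BV(P)B^\top$ have eigenvalues in one interval
$[1,\kappa]$. By $\mathbf C_2$ they satisfy $W_{13}=0$.

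Take $h$ from Lemma \ref{field}, and let $H$ be its convolution with a smooth
probability density supported in the unit ball of $\R^3$. We have
$h=O(\norm p^{-1})$ and $Dh=O(\norm p^{-2})$, so in dimension three $Dh$ is
locally integrable and is the weak derivative of $h$ across the origin. For
$R\ge1$ put $H_R(p)=R^{-1}H(p/R)$. Then
\begin{equation}\label{HR}
  \cL_WH_R(p)\ge\frac{\gamma}{(R+\norm p)^2}\,,\qquad
  \norm{D^lH_R(p)}\le\frac{C}{(R+\norm p)^{1+l}}\,,\quad l=0,1,2\,.
\end{equation}
In this proof $C$ denotes constants independent of $R$, $\theta$, $P$ and of
the number $c>0$ in the definition
\begin{equation}\label{est}
  \delta^*=X-c\,B^\top H_R(BX)\,.
\end{equation}

Put $p=B\theta$, $\zeta=B\xi$ and $\rho=R+\norm p$. The risk difference is
\begin{align*}
  \Delta&=\cR(\theta,P,\delta^*)-\cR(\theta,P,\delta^0)\\
  &=-2c\,\E_P\,\zeta^\top H_R(p+\zeta)+c^2\,\E_P\norm{B^\top H_R(p+\zeta)}^2 .
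\end{align*}
For all $\zeta\in\R^3$,
$$
  \norm{H_R(p+\zeta)-H_R(p)-DH_R(p)\zeta}\le\frac{C\norm\zeta^2}{R\rho^2}\,.
$$
For $\norm\zeta\le\rho/2$ this is Taylor's formula with \eqref{HR}. For
$\norm\zeta>\rho/2$ the left side is at most $C/R+C\norm\zeta/\rho^2$, which
gives the same bound. Further, $\rho\le(R+\norm{p+\zeta})(1+\norm\zeta)$, so
$\norm{H_R(p+\zeta)}\le C(1+\norm\zeta)/\rho$.

The vector $\zeta$ has mean zero, covariance matrix $W$ and a uniformly
bounded third moment. Consequently
$$
  \Delta\le-2c\,\cL_WH_R(p)+\frac{Cc}{R\rho^2}+\frac{Cc^2}{\rho^2}
  \le\frac{c}{\rho^2}\Bigl(-2\gamma+\frac CR+Cc\Bigr)\,.
$$
For $R$ large and $c$ small, $\Delta\le-c\gamma(R+\norm{B\theta})^{-2}$.
\end{proof}

We now turn to admissibility. For unit vectors $a_1,\dots,a_m\in\R^d$ put
\begin{equation}\label{sigma}
  \sigma=\min_{\norm u=\norm w=1}\ \max_{1\le j\le m}
  |a_j^\top u|\,|a_j^\top w|\,,\qquad
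  \varepsilon_0=2^{-d-17}d^{-4}\sigma^{6d}\,.
\end{equation}
By compactness, $\sigma>0$ exactly when the $a_j$ do not lie in a union of two
hyperplanes through the origin. The next condition says that the noise may be
concentrated near any one of these directions.

\smallskip
\noindent$\mathbf C_3$: {\it there are unit vectors $a_1,\dots,a_m$ with
$\sigma>0$ and laws $P_1,\dots,P_m\in\cP$ with finite moments of order $2d+2$,
whose covariance matrices $V_j$ satisfy
$$
  \norm{V_j/\tr V_j-a_ja_j^\top}\le\varepsilon_0\,,\qquad j=1,\dots,m\,.
$$}

\begin{thm}\label{Th2}
Let $\mathbf C_3$ hold, and let
$\cR(\theta,P_j,\delta)\le\cR(\theta,P_j,\delta^0)$ for all $\theta\in\R^d$
and $j=1,\dots,m$. Then $\delta(x)=x$ for almost every $x$. In particular,
$\delta^0$ is admissible.
\end{thm}

Note that $\varepsilon_0$ does not depend on the shape of the laws $P_j$. The
proof compares two rates. The averages of $\delta(x)-x$ at scale $t$ must
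decay at least as fast as $1/t$, whereas near-monotonicity along the
directions $a_j$ allows only a slower decay.

We average with the multivariate Cauchy densities
$$
  k_t(x)=c_d\,t\,(t^2+\norm x^2)^{-(d+1)/2}\,,\qquad t>0\,.
$$
They satisfy $k_s*k_t=k_{s+t}$, and direct calculation gives
\begin{equation}\label{ker}
\begin{gathered}
  \norm{\nabla k_t}\le\frac{d+1}{2t}\,k_t\,,\qquad
  \norm{D^lk_t}\le C_l\,t^{-l}k_t\,,\\
  \Bigl(1+\frac{\norm y}t\Bigr)^{-d-1}\le\frac{k_t(x+y)}{k_t(x)}
  \le\Bigl(1+\frac{\norm y}t\Bigr)^{d+1}.
\end{gathered}
\end{equation}
We write $\norm G_\infty=\sup_x\norm{G(x)}$.

\begin{lem}\label{aver}
Let $\sigma>0$ and $\eta\ge0$. Let $G:\R^d\to\R^d$ be a bounded continuously
differentiable field with $a_j^\top DG(x)\,a_j\le\eta$ for all $x$ and $j$.
Then for every $r>0$
$$
  \norm{k_r*G}_\infty\ge\tfrac12\sigma^d\norm G_\infty
  -64\,d^3\sigma^{-3d}\,\eta\,r\,.
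$$
\end{lem}

\begin{proof}
Put $R=64d^2\sigma^{-3d}r$ and $A_bG(x)=R^{-1}\int_0^RG(x+sb)\,ds$. The
operators $A_b$ commute with each other and with convolutions. They do not
increase $\norm\cdot_\infty$, and they preserve the hypotheses on $G$.

We claim that for every unit vector $u$ there is
$b\in\{\pm a_1,\dots,\pm a_m\}$ with
\begin{equation}\label{onestep}
  |b^\top u|\ge\sigma\,,\qquad
  \norm{A_bG}_\infty\ge\sigma\norm G_\infty-\eta R\,.
\end{equation}
Indeed, fix $x$. By \eqref{sigma}, some $b=\pm a_j$ satisfies
$|b^\top u|\ge\sigma$ and $b^\top G(x)\le-\sigma\norm{G(x)}$. The derivative
of $s\mapsto b^\top G(x+sb)$ is at most $\eta$, so
$b^\top A_bG(x)\le-\sigma\norm{G(x)}+\eta R$. There are finitely many possible
$b$, and taking the supremum over $x$ proves the claim.

Apply \eqref{onestep} $d$ times. At step $i$ use the field
$A_{b_{i-1}}\cdots A_{b_1}G$ and a unit vector $u$ orthogonal to
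$b_1,\dots,b_{i-1}$. Each $b_i$ is then at distance at least $\sigma$ from the
span of its predecessors. With $A=A_{b_d}\cdots A_{b_1}$ we obtain
\begin{equation}\label{dsteps}
  |\det(b_1,\dots,b_d)|\ge\sigma^d\,,\qquad
  \norm{AG}_\infty\ge\sigma^d\norm G_\infty-d\eta R\,.
\end{equation}

A shift of the argument by $sb_i$ changes $AG$ by at most
$2|s|\norm G_\infty/R$. By Cramer's rule and Hadamard's inequality, the
coordinates of a vector $y$ in the basis $b_1,\dots,b_d$ are at most
$\sigma^{-d}\norm y$ in absolute value. Since $\min(1,s)\le\sqrt s$, it
follows that
$$
  \norm{AG(\cdot+y)-AG}_\infty
  \le2\norm G_\infty\bigl(d\sigma^{-d}\norm y/R\bigr)^{1/2}.
$$
The density $k_r$ is that of $rY/|Y_0|$, where $Y\sim\mathcal N_d(0,I)$ and
$Y_0\sim\mathcal N(0,1)$ are independent. Here $\E\norm Y^{1/2}\le d^{1/4}$
and $\E|Y_0|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. Hence
$$
  \norm{k_r*AG-AG}_\infty
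  \le2\norm G_\infty\cdot\frac{\sigma^d}{8\sqrt d}\cdot2d^{1/4}
  \le\tfrac12\sigma^d\norm G_\infty\,.
$$
Combine this with \eqref{dsteps} and
$\norm{k_r*G}_\infty\ge\norm{k_r*AG}_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
Put $g(x)=\delta(x)-x$, and suppose that $g\ne0$ on a set of positive measure.
Write $\E_j$ for the expectation under $P_j$. In this proof $c$ and $C$ are
positive constants which may depend on $g$ and $P_1,\dots,P_m$, but not on $t$
or $x$.

\emph{Step 1: averaging the risk inequality.} By assumption,
\begin{equation}\label{dom}
  \E_j\bigl[\norm{g(\theta+\xi)}^2+2\,\xi^\top g(\theta+\xi)\bigr]\le0
  \qquad\text{for all }\theta\text{ and }j\,,
\end{equation}
and $\E_j\norm{g(\theta+\xi)}^2\le4\tr V_j$ by the triangle inequality in
$L_2$. The last bound allows us to integrate \eqref{dom} against
$k_t(x-\theta)\,d\theta$ and to use Fubini's theorem:
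\begin{equation}\label{int}
  \int\norm{g(y)}^2\,\E_jk_t(x-y+\xi)\,dy
  +2\int g(y)^\top\E_j\bigl[\xi\,k_t(x-y+\xi)\bigr]\,dy\le0\,.
\end{equation}
The first integral is at most $4\tr V_j$. By \eqref{ker} there is $t_0\ge1$
such that $\E_jk_t(z+\xi)\ge k_t(z)/2$ for all $z$, $j$ and $t\ge t_0$. For
these $t$ the functions
$$
  S_t=k_t*\norm g^2\,,\qquad G_t=k_t*g
$$
are therefore bounded, $G_t$ is smooth, and $G_{t+s}=k_s*G_t$. Put
$M(t)=\norm{G_t}_\infty$. For $t\ge2t_0$, the bounds \eqref{ker} give
\begin{equation}\label{der}
\begin{gathered}
  \norm{D^lG_t}\le Ct^{-l}S_t^{1/2}\,,\qquad
  \norm{D^lG_t}\le Ct^{-l}M(t/2)\,,\qquad 0\le l\le d\,,\\
  \norm{DG_t}\le(d+1)\,t^{-1}M(t/2)\,.
\end{gathered}
\end{equation}
The first of these uses the Cauchy--Schwarz inequality, and the other two use
$G_t=k_{t/2}*G_{t/2}$.

In the second integral of \eqref{int}, expand $k_t(z+\xi)$ in $\xi$ up to
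order $d-1$. By \eqref{ker} the remainder is at most
$Ct^{-d}\norm\xi^d(1+\norm\xi)^{d+1}k_t(z)$. By the moment condition, its
contribution to the integral is at most $Ct^{-d}S_t^{1/2}$. The term of order
zero vanishes because $\E_j\xi=0$. The term of order one equals
$\cL_{V_j}G_t$, and the term of order $l$ is at most $C\norm{D^lG_t}$ in
absolute value. The first integral in \eqref{int} is at least $S_t/2$, and
$Ct^{-d}S_t^{1/2}\le S_t/4+C^2t^{-2d}$. Thus, at every point,
\begin{equation}\label{key}
  \tfrac14S_t+2\cL_{V_j}G_t\le C\sum_{l=2}^{d-1}\norm{D^lG_t}+Ct^{-2d}\,.
\end{equation}

\emph{Step 2: bounds for $M$.} By \eqref{key} and the first bound in
\eqref{der}, $S_t\le Ct^{-1}S_t^{1/2}+Ct^{-2d}$. Hence $S_t\le Ct^{-2}$ and
$M(t)\le C/t$. In the other direction, $\norm g^2$ has a positive integral
over some ball, so $S_t(0)\ge ct^{-d}$ for large $t$. By \eqref{key} and the
second bound in \eqref{der}, $ct^{-d}\le Ct^{-1}M(t/2)+Ct^{-2d}$. So for all
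large $t$
\begin{equation}\label{M}
  c\,t^{1-d}\le M(t)\le C/t\,.
\end{equation}

\emph{Step 3: a recursion.} By \eqref{der} and \eqref{M}, the right side of
\eqref{key} is at most $Ct^{-2}M(t/2)$ for large $t$. Condition $\mathbf C_3$
and the last bound in \eqref{der} now give, for large $t$,
\begin{align*}
  a_j^\top DG_t\,a_j
  &\le\frac{\cL_{V_j}G_t}{\tr V_j}+\varepsilon_0\norm{DG_t}\\
  &\le\Bigl(\frac Ct+(d+1)\varepsilon_0\Bigr)\frac{M(t/2)}t
  \le2d\,\varepsilon_0\,\frac{M(t/2)}t\,.
\end{align*}
Put $K=64\sigma^{-2d}$ and apply Lemma \ref{aver} to $G_t$ with $r=(K-1)t$:
\begin{equation}\label{rec}
  M(Kt)\ge\tfrac12\sigma^dM(t)-2^{13}d^4\sigma^{-5d}\varepsilon_0\,M(t/2)\,.
\end{equation}
Fix $t_1$ such that \eqref{M} and \eqref{rec} hold for all $t\ge t_1$.

\emph{Step 4: choice of scale.} For $T\ge t_1$ consider
$$
  F(t)=M(t)\min\bigl\{(t/T)^d,\,(t/T)^{1/2}\bigr\}\,,\qquad t\ge t_1\,.
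$$
By \eqref{M}, $F$ is bounded and $\sup F\ge F(T)\ge cT^{1-d}$, while
$F=O(T^{-d})$ on $[t_1,2t_1]$. Hence, for $T$ large, there is $t>2t_1$ with
$F(t)\ge\frac12\sup F$. The inequalities $F(Kt)\le2F(t)$ and $F(t/2)\le2F(t)$
imply
$$
  M(Kt)\le2K^{-1/2}M(t)=\tfrac14\sigma^dM(t)\,,\qquad
  M(t/2)\le2^{d+1}M(t)\,.
$$
Substitute these into \eqref{rec} and divide by $M(t)>0$. By \eqref{sigma},
$$
  \tfrac14\sigma^d\ge\tfrac12\sigma^d-2^{d+14}d^4\sigma^{-5d}\varepsilon_0
  =\tfrac38\sigma^d\,,
$$
which is impossible. So $g=0$ almost everywhere. All laws in $\cP$ have
densities, and therefore $\delta$ and $\delta^0$ have the same risk on
$\R^d\times\cP$.
\end{proof}

The two theorems together answer the question of the Introduction.

\begin{thm}\label{Th3}
Let $d\ge3$. Then\\
a) $\delta^0$ is inadmissible whenever $\mathbf C_1$ holds and the matrices
$V(P)$ span a linear space of dimension less than $\mathfrak m(d)$;\\
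b) there are positive definite matrices $V_1,\dots,V_{2d-1}$ such that
$\delta^0$ is admissible whenever $\cP$ contains, for each $j$, a law with
covariance matrix $V_j$ and finite moments of order $2d+2$;\\
c) $\mathfrak m(d)\le N(d)\le2d-1$. In particular $N(d)=2d-O(\log d)$, and
$$
  N(d)=2d-1\qquad\text{for } d=2^k+1,\ k\ge1\,.
$$
\end{thm}

\begin{proof}
In a), a basis of the span has fewer than $\mathfrak m(d)$ elements, so it has
an uncorrelated pair. By linearity $\mathbf C_2$ holds, and Theorem \ref{Th1}
applies.

For b), let $a_j$ be the unit vector in the direction $(1,j,\dots,j^{d-1})$,
$j=1,\dots,2d-1$. Any $d$ of these vectors are linearly independent. Two
hyperplanes therefore contain at most $2d-2$ of them, and $\sigma>0$. Take
$V_j=I+\kappa a_ja_j^\top$ with $\kappa$ large and apply Theorem \ref{Th2}.

A finite Gaussian family satisfies $\mathbf C_1$, so c) follows from a), b)
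and \eqref{wx}.
\end{proof}

\section{Examples and corollaries}

We now describe models in which $\mathbf C_2$ is necessary as well as
sufficient.

\medskip
\textbf{Example 1.} Let the noise come from $m$ independent sources with known
directions and unknown powers:
\begin{equation}\label{sources}
  X=\theta+\sum_{j=1}^ms_jZ_ja_j\,,\qquad 1\le s_j\le\sqrt\kappa\,.
\end{equation}
Here $a_1,\dots,a_m$ are unit vectors spanning $\R^d$. The $Z_j$ are
independent, with known densities, mean $0$, variance $1$ and finite moments
of order $2d+2$. They may be, for instance, standardized normal, gamma or
exponential variables.

The noise has a density, its covariance matrix is $\sum_js_j^2a_ja_j^\top$,
and $\mathbf C_1$ holds. If every $a_j$ is orthogonal to $u$ or to $w$, then
$u,w$ is an uncorrelated pair. If no such nonzero $u,w$ exist, then
$\sigma>0$. In that case let $P_j$ correspond to $s_j^2=\kappa$ and $s_i=1$
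for $i\ne j$. Then
$$
  \norm{\frac{V_j}{\tr V_j}-a_ja_j^\top}
  =\frac1{\kappa+m-1}\Bigl\Vert\sum_{i\ne j}(a_ia_i^\top-a_ja_j^\top)\Bigr\Vert
  \le\frac{2m}\kappa\,,
$$
so $\mathbf C_3$ holds for $\kappa\ge2m/\varepsilon_0$. We have proved the
following.

\begin{cor}\label{Cor1}
In the model \eqref{sources} with $d\ge3$\\
a) if the vectors $a_j$ do not allow phase retrieval, then $\delta^0$ is
inadmissible for every $\kappa$. This is always the case when $m\le2d-2$;\\
b) if they allow phase retrieval, then $\delta^0$ is admissible for all
$\kappa\ge2m/\varepsilon_0$. This is the case when $m\ge2d-1$ and any $d$ of
the vectors are linearly independent.
\end{cor}

Thus the critical number of sources is exactly $2d-1$ in every dimension
$d\ge3$, whatever the laws of the sources are.

\medskip
\textbf{Example 2.} Let $X\sim\mathcal N_d(\theta,V)$, where $V$ is known to
lie in a linear space $L$ of symmetric matrices which contains a positive
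definite matrix $V_0$. We say that $L$ \emph{preserves the Stein effect} if
$\delta^0$ is inadmissible for every nonempty compact set of positive definite
matrices in $L$. By Theorem \ref{Th1} this holds if $L$ has an uncorrelated
pair.

Suppose that $L$ has no uncorrelated pair and is spanned by matrices
$a_ja_j^\top$ with $\norm{a_j}=1$. Then $\sigma>0$, and the matrices
$V_j=V_0+\kappa a_ja_j^\top\in L$ satisfy $\mathbf C_3$ for large $\kappa$. So
$L$ does not preserve the Stein effect.

Every space $L=\{V:\tr(MV)=0\}$ given by one equation, with $M\ne0$ symmetric,
is spanned by matrices of rank one. Indeed, let $V\in L$ be positive definite,
and let the orthogonal matrix $O$ diagonalize $V^{1/2}MV^{1/2}$. Put
$a=V^{1/2}Oe$, where $e$ is uniform on $\{-1,1\}^d$. Then
$a^\top Ma=\tr(MV)=0$, so $aa^\top\in L$, and $V=\E\,aa^\top$. The positive
definite matrices span $L$, since they form a nonempty open subset of it.

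Such a space has an uncorrelated pair exactly when $M$ is a multiple of some
$uw^\top+wu^\top$. The equation $\tr(MV_0)=0$ forces $M$ to be indefinite, so
this happens exactly when $M$ has rank two.

\begin{cor}\label{Cor2}
Let $d\ge3$ and let $L$ contain a positive definite matrix. Then\\
a) if $L$ is spanned by matrices of rank one, it preserves the Stein effect if
and only if it has an uncorrelated pair;\\
b) if $L=\{V:\tr(MV)=0\}$ with $M\ne0$ symmetric, it preserves the Stein
effect if and only if $\operatorname{rank}M=2$.
\end{cor}

For instance, any one of the relations
$$
  V_{12}=0\,,\qquad V_{11}=V_{22}\,,\qquad V_{12}=V_{13}
$$
preserves the Stein effect, while none of the relations
$$
  V_{12}+V_{13}+V_{23}=0\,,\qquad V_{11}+V_{22}=2V_{33}\,,\qquad V_{12}=V_{34}
$$
does. Toeplitz matrices preserve it, since they satisfy $V_{11}=V_{22}$.
Hankel matrices do not, since they are spanned by the matrices $a_ja_j^\top$
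from the proof of Theorem \ref{Th3}. Neither does the space of all symmetric
matrices. Hence, for large $\lambda^*/\lambda_*$, no change of the estimator
can remove the boundedness of $\theta$ from the results of \cite{KP,Pch} on
unknown covariance.

\medskip
\textbf{Example 3.} Let $d=3$ in Example 2. If $\dim L\le4$, then the
orthogonal complement of $L$ among the symmetric matrices has dimension at
least two. The determinant is an odd function on this complement, so it
vanishes at some $M\ne0$. This $M$ is indefinite and singular, hence of the
form $uw^\top+wu^\top$, and $u,w$ is an uncorrelated pair for $L$. If
$\dim L\ge5$, then $L$ is spanned by matrices of rank one. This gives a
complete classification, which does not rely on \eqref{wx}.

\begin{cor}\label{Cor3}
Let $d=3$. Then\\
a) a linear space containing a positive definite matrix preserves the Stein
effect if and only if it has an uncorrelated pair;\\
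b) $N(3)=5$.
\end{cor}

For a concrete case, take the five matrices $I+\kappa vv^\top$, where $v$ runs
over $e_1$, $e_2$, $e_3$, $(1,1,1)$ and $(1,2,3)$. Any three of these vectors
are linearly independent, so $\delta^0$ is admissible when $\kappa$ is large.
It becomes inadmissible as soon as any one of the five matrices is excluded.

\begin{rem}
Corollary \ref{Cor3}\,a) fails for $d=4$, so the rank-one assumption in
Corollary \ref{Cor2}\,a) cannot be dropped. Let $L$ consist of the matrices
$$
  V=sI+\begin{pmatrix}A&B\\B&-A\end{pmatrix},
$$
where $s\in\R$ and $A,B$ are symmetric $2\times2$ matrices. For $s=0$,
$u=(u',u'')$ and $w=(w',w'')$ we have
$$
  u^\top Vw=\operatorname{Re}\bigl[(u'+iu'')^\top(A-iB)(w'+iw'')\bigr]\,.
$$
This vanishes for all $A,B$ only if $u=0$ or $w=0$, so $L$ has no uncorrelated
pair. On the other hand, the spectrum of the block matrix is symmetric about
zero. A positive definite $V\in L$ therefore has
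$\lambda_{\max}(V)<2s=\frac12\tr V$, and \eqref{bock} can be met on every
compact set of such matrices.
\end{rem}

\section{Conclusion}

For a bounded mean, improved estimation under unknown dependence needs only
bounds on the eigenvalues. For an unrestricted mean and $d\ge3$ such bounds
are in general not enough, but one known zero correlation restores the
improvement. For independent sources, for a single linear constraint, and for
all linear structures in dimension three, this condition is also necessary if
the range of the eigenvalues is to be arbitrary.

The critical number of sources is $2d-1$ for every $d\ge3$. The number $N(d)$
of arbitrary covariance matrices is determined exactly for $d=2^k+1$, and up
to $O(\log d)$ otherwise. The first case we do not settle is
$N(4)\in\{6,7\}$. The constants $c_*$ and $\varepsilon_0$ given by the proofs
are very small and have not been optimized. The results decide whether an
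improvement exists, and make no claim about its practical size.

\end{document}
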